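# The Limits of Rewritability and the Complexity of DL-Lite under Bag Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bag semantics allows ontology-based data access (OBDA) to keep the duplicates on which aggregate queries depend. Under this semantics, conjunctive query (CQ) answering is known to be coNP-hard in data complexity, while rooted CQs are rewritable to bag algebra if role inclusions are absent or suitably restricted. We make both results exact, under the unique name assumption. First, we characterise the $\textit{DL-Lite}_{\mathcal R}$ TBoxes over which all rooted CQs are rewritable, and those over which all CQs are rewritable, where queries and data may use predicates outside the TBox. Both conditions can be tested in polynomial time, and their necessity needs no complexity assumption. Second, we prove that CQ answering over arbitrary $\textit{DL-Lite}_{\mathcal R}$ TBoxes is decidable, and coNP-complete in data complexity even for numbers in binary. For finite thresholds, it is $\Pi_2^p$-complete in combined complexity for unary numbers and coNExpTime-complete for binary numbers.

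## 1 Introduction

In OBDA, a query is posed in the vocabulary of an ontology and answered over data described by that ontology. The usual implementation technique is rewriting: the TBox is compiled into the query, and the result is handed to a database system [Calvanese et al., 2007].

Database systems count duplicates. Nikolaou et al. [2017] therefore gave $\textit{DL-Lite}_{\mathcal R}$ a bag semantics, in which the certain multiplicity of an answer is its least multiplicity over all models. They proved that rooted CQs over $\textit{DL-Lite}_{core}$ TBoxes are rewritable to the bag algebra $\mathrm{BALG}^1_\varepsilon$. They also proved that dropping either restriction leads to coNP-hardness in data complexity. Their journal article adds rewritable fragments with restricted role inclusions [Nikolaou et al., 2019].

These results leave two gaps. The conditions for rewritability are only sufficient. Moreover, to our knowledge, no upper bound has been established for the unrestricted problem, not even decidability.

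**Example 1.** A shop records its orders using one of three TBoxes:

$$
\begin{aligned}
\mathcal T_1&=\{\mathsf{Order}\sqsubseteq\exists\mathsf{shippedBy}\},\\
\mathcal T_2&=\mathcal T_1\cup\{\exists\mathsf{shippedBy}^-\sqsubseteq\mathsf{Courier}\},\\
\mathcal T_3&=\mathcal T_1\cup\{\mathsf{shippedBy}\sqsubseteq\mathsf{handledBy}\}.
\end{aligned}
$$

Suppose that an order has no recorded shipper. Under $\mathcal T_1$, inventing a new shipper minimises the answer to every CQ. Under $\mathcal T_2$, reusing a known courier may lower the total count of couriers, but only a non-rooted query can detect this. Under $\mathcal T_3$, reusing a known handler of the order lowers a count that is visible from the order itself. ◊

We show that every TBox behaves, as regards rewritability, like one of these three. Our contributions are the following.

1. We define *separated* and *shallow* TBoxes, both recognisable in polynomial time. All rooted CQs are rewritable over a $\textit{DL-Lite}_{\mathcal R}$ TBox if and only if it is separated, and all CQs are rewritable if and only if it is shallow (Theorem 7). As in the original setting, we assume unique names and do not restrict queries or data to the predicates of the TBox.

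2. We prove that CQ answering is decidable, and in coNP in data complexity, for all TBoxes and CQs. This holds even if numbers are written in binary and the threshold may be infinite (Theorem 16). For TBoxes that satisfy non-degeneracy conditions, a dichotomy between $\mathrm{TC}^0$ and coNP-completeness follows (Corollary 17).

3. For finite thresholds, we determine the combined complexity. It is $\Pi_2^p$-complete in unary and coNExpTime-complete in binary, for both $\textit{DL-Lite}_{core}$ and $\textit{DL-Lite}_{\mathcal R}$ (Theorem 19).

The appendix contains the proofs.

## 2 Preliminaries

We work in the setting of Nikolaou et al. [2017]. Multiplicities lie in $\mathbb N^\infty=\{0,1,\dots,\infty\}$, with $0\cdot\infty=0$.

**Syntax of Ontologies.** A *role* is an atomic role $P$ or its inverse $P^-$. We identify $P^-(u,v)$ with $P(v,u)$. A *concept* is an atomic concept $A$ or an expression $\exists R$ for a role $R$. A $\textit{DL-Lite}_{\mathcal R}$ *TBox* $\mathcal T$ is a finite set of axioms $X\sqsubseteq Y$ and $\mathsf{Disj}(X,Y)$ between two concepts or two roles. In $\textit{DL-Lite}_{core}$ there are no axioms between roles. An *ABox* $\mathcal A$ is a finite bag of assertions $A(a)$ and $P(a,b)$ with finite multiplicities, and $\|\mathcal A\|$ is the sum of these multiplicities. An *ontology* is a pair $\mathcal K=\langle\mathcal T,\mathcal A\rangle$.

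**Semantics of Ontologies.** An *interpretation* $\mathcal I$ assigns multiplicities $A^{\mathcal I}(u)$ and $P^{\mathcal I}(u,v)$ to elements and pairs of its domain, and
$$(\exists R)^{\mathcal I}(u)=\sum\nolimits_v R^{\mathcal I}(u,v).$$
The expressions $A(u)$ and $P(u,v)$ of positive multiplicity are its *facts*. It is a *model* of $\mathcal K$ if it contains each assertion with at least its multiplicity in $\mathcal A$, satisfies $X^{\mathcal I}\le Y^{\mathcal I}$ pointwise for each inclusion, and satisfies $\min(X^{\mathcal I},Y^{\mathcal I})=0$ pointwise for each disjointness axiom.

Distinct individuals denote distinct elements. We identify the individuals of the ABox and query at hand with their denotations, and call these elements *named*. Other individuals can always be interpreted by fresh isolated elements.

Satisfiability coincides with satisfiability under set semantics [Nikolaou et al., 2017]. It is therefore decidable in polynomial time, and is in $\mathrm{AC}^0$ for a fixed TBox [Calvanese et al., 2007]. A concept or role is *satisfiable* if it is non-empty in some model of $\mathcal T$.

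Let $\preceq$ be the least preorder containing the inclusions of $\mathcal T$ such that $R\preceq S$ implies $R^-\preceq S^-$ and $\exists R\preceq\exists S$. If $X\preceq Y$, then $X^{\mathcal I}\le Y^{\mathcal I}$ in every model. We write $[R]$ for the equivalence class of $R$, and $R\prec S$ if $R\preceq S$ and $S\notin[R]$. We ignore predicates that occur in none of the TBox, ABox and query at hand. The number of concepts over the remaining predicates is denoted by $s$. It also bounds the number of roles.

**Queries.** A CQ is an existentially quantified conjunction of atoms and equalities, in which every variable is equal to some term of a relational atom. Atoms may be repeated, and $|q|$ is their number. A CQ is *rooted* if, after equal terms are identified, each connected component contains an answer variable or an individual.

The *weight* of a valuation that respects the equalities is the product of the multiplicities of the images of the atoms. A valuation of positive weight is a *match*. The value $q^{\mathcal I}(\mathbf a)$ is the total weight of the matches sending the answer variables to $\mathbf a$. The *certain multiplicity* $q^{\mathcal K}(\mathbf a)$ is the minimum of these values over all models, and is $\infty$ if there are none. The problem BagCert asks whether $q^{\mathcal K}(\mathbf a)\ge k$ for a *threshold* $k\in\mathbb N^\infty$. In *data complexity*, $\mathcal T$ and $q$ are fixed.

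Except when constructing rewritings, we substitute $\mathbf a$ and eliminate equalities. Our CQs are then Boolean and equality-free, and we omit their quantifiers. The multiplicity of a fact is at most the weight of any match using it, so

$$\text{the facts used by matches of } q \text{ in } \mathcal I \text{ have total multiplicity at most } |q|\cdot q^{\mathcal I}. \tag{1}$$

**Rewritings.** The $\mathrm{BALG}^1_\varepsilon$-*queries* [Grumbach and Milo, 1996; Nikolaou et al., 2017] are built from atoms using $\wedge$ (product), conjunction with an equality $x=t$ for a free variable $x$, and $\exists$ (summation). Queries with the same free variables may also be combined by $\vee$ (maximum), $\uplus$ (sum) and $\setminus$ (truncated difference). Their values on ABoxes are finite. A CQ $q$ is *rewritable over* $\mathcal T$ if some such query evaluates to $q^{\langle\mathcal T,\mathcal A\rangle}$ on every ABox $\mathcal A$ for which $\langle\mathcal T,\mathcal A\rangle$ is satisfiable.

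**Homomorphisms.** A *homomorphism* $h:\mathcal J\to\mathcal I$ maps facts to facts and fixes named elements. If any map sends the facts of $\mathcal J$ to facts of $\mathcal I$, then $\mathcal J$ satisfies all disjointness axioms that $\mathcal I$ does.

We call $h$ *globally bounded* if the multiplicity of each fact of $\mathcal I$ is at least the total multiplicity of its preimages. We call it *locally bounded* if, for all atomic concepts $A$, roles $R$ and elements $u,v'$,
$$A^{\mathcal J}(u)\le A^{\mathcal I}(h(u)),\qquad \sum\nolimits_{h(v)=v'}R^{\mathcal J}(u,v)\le R^{\mathcal I}(h(u),v').$$
These are numerical variants of the enumerated homomorphisms of Nikolaou et al. [2017].

**Lemma 2.** *Let $h:\mathcal J\to\mathcal I$ be a homomorphism. If $h$ is globally bounded, then $q^{\mathcal J}\le q^{\mathcal I}$ for all CQs $q$. If it is locally bounded, then this holds for all rooted CQs.*

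## 3 Small Extensions of ABoxes

In general, no single model minimises all CQs. We show that each CQ is nevertheless minimised by a model of a simple form: a finite extension of the ABox, completed by trees.

Let $\mathcal B$ be an ABox. Let $\mathcal B^\circ$ have the concept facts of $\mathcal B$, and let $R^{\mathcal B^\circ}(a,b)=\max_{Q\preceq R}\mathcal B(Q(a,b))$. The *demand* and the *deficit* at an individual $a$ are
$$\mathrm{dem}_C(a)=\max_{D\preceq C}D^{\mathcal B^\circ}(a),\qquad \delta_R(a)=\mathrm{dem}_{\exists R}(a)-(\exists R)^{\mathcal B^\circ}(a).$$
The *saturation* $\mathcal B^*$ is obtained from $\mathcal B^\circ$ by raising each $A(a)$ to $\mathrm{dem}_A(a)$. Every model $\mathcal I$ of $\langle\mathcal T,\mathcal B\rangle$ contains $\mathcal B^*$ and satisfies $C^{\mathcal I}(a)\ge\mathrm{dem}_C(a)$.

For a concept $C$, we define a tree $\mathcal U_C$ whose nodes are words of roles. The root is the empty word and has *type* $C$. A node $w$ of type $D$ belongs to each atomic concept $A\succeq D$. For each role $S$ with $\exists S\succeq D$, it has a child $wS$ of type $\exists S^-$, with facts $Q(w,wS)$ for all $Q\succeq S$. All facts have multiplicity $\infty$.

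At a node of type $D$, the concepts above $D$ have value $\infty$ and all others have value $0$. If $C^{\mathcal I}(u)>0$ in a model $\mathcal I$ of $\mathcal T$, then $\mathcal U_C$ maps to $\mathcal I$ with the root sent to $u$. In building this map from the root down, we may send $wS$ to *any* $S$-successor of the image of $w$.

**Definition 3.** The *completion* $\widehat{\mathcal B}$ is obtained from $\mathcal B^*$ by attaching a copy of $\mathcal U_{\exists R}$ with root $a$ whenever $\delta_R(a)>0$. Concept facts of the root get multiplicity $\infty$ at $a$.

**Lemma 4.** *If $\langle\mathcal T,\mathcal B\rangle$ is satisfiable, then $\widehat{\mathcal B}$ is one of its models and has a homomorphism to each of them.*

Infinite multiplicities cost nothing as long as no match uses them. The next theorem says that this can be arranged by adding few assertions.

**Theorem 5.** *Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ and let $q^{\mathcal K}=m<\infty$. There is an ABox $\mathcal B\supseteq\mathcal A$, satisfiable with $\mathcal T$, such that*
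$$\|\mathcal B\|\le\|\mathcal A\|+4s^2|q|\,m\qquad\text{and}\qquad q^{\widehat{\mathcal B}}=m.$$

## 4 Rewritability over a Given TBox

The boundary of rewritability is determined by the roles that can have a deficit.

**Definition 6.** A role $R$ is *generating* if there is a satisfiable concept $C\preceq\exists R$ that is not of the form $\exists Q$ with $Q\preceq R$. Such a $C$ is a *witness* for $R$. A role $R$ is *maximal* if there is no $S$ with $R\prec S$.

A TBox is *separated* if all generating roles are maximal. It is *shallow* if it is separated and, for each generating role $R$,

- $R^-$ is not generating, and
- every concept $D\succeq\exists R^-$ has the form $\exists S$ with $S\in[R^-]$.

Both properties reduce to reachability and satisfiability tests, and so can be checked in polynomial time. In Example 1, $\mathcal T_1$ is shallow, $\mathcal T_2$ is separated but not shallow, and $\mathcal T_3$ is not separated. Every $\textit{DL-Lite}_{core}$ TBox is separated.

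**Theorem 7.** *Let $\mathcal T$ be any $\textit{DL-Lite}_{\mathcal R}$ TBox.*

1. *All rooted CQs are rewritable over $\mathcal T$ if and only if $\mathcal T$ is separated.*
2. *All CQs are rewritable over $\mathcal T$ if and only if $\mathcal T$ is shallow.*

For sufficiency, we adapt the canonical model and the rewriting of Nikolaou et al. [2017].

**Definition 8.** Let $\mathcal T$ be separated and $R$ generating. The tree $\mathcal V_R$ has a root with one child, joined to it by the roles in $[R]$. A node entered by $[S]$ belongs to each atomic concept $A\succeq\exists S^-$. It has one child, entered by $[S']$, for each class $[S']\ne[S^-]$ with $\exists S'\succeq\exists S^-$. All multiplicities are $1$.

The *canonical model* $\mathcal C(\mathcal K)$ of a satisfiable $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ is $\mathcal A^*$ with $\delta_R(a)$ copies of $\mathcal V_R$ attached at $a$, for each individual $a$ and each class $[R]$ of generating roles.

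**Proposition 9.** *Suppose that $\mathcal T$ is separated and $q$ is rooted, or that $\mathcal T$ is shallow and $q$ is any CQ. Then $q^{\mathcal K}=q^{\mathcal C(\mathcal K)}$ for all satisfiable $\mathcal K$ with TBox $\mathcal T$, and $q$ is rewritable over $\mathcal T$.*

For necessity, we must handle a violation of Definition 6 in the presence of arbitrary other axioms. These may force infinite multiplicities, so we distinguish two kinds of degeneracy.

**Definition 10.** A TBox is *loose* if there are no satisfiable roles $R\prec S$ with $\exists S\preceq\exists R$. It is *finitary* if every satisfiable ontology with this TBox has a model of finite total multiplicity.

Separated TBoxes are loose. TBoxes without disjointness axioms are finitary: on the $n$ individuals of the ABox, give every possible role fact a large multiplicity $m$ and every concept fact multiplicity $nm$.

In the non-degenerate cases, a query can force a model to choose among named successors.

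**Definition 11.** Let $\kappa\in\{2,3\}$. A *$\kappa$-gadget* for $\mathcal T$ consists of

- a role $R$, an ABox $G$ with a distinguished individual $a$, and an ABox $G_0$ containing an assertion $R(d,d')$;
- a colour in $\{1,\dots,\kappa\}$ for each individual of $G$ and $G_0$;
- a Boolean CQ $\beta$ and integers $n\ge1$ and $n_0\ge0$.

For a finite set $V\neq\emptyset$, let $\mathcal A_V$ be the disjoint union of $G_0$ and copies $G_v$ of $G$ for $v\in V$, together with the assertions $\mathsf{Vtx}(o,a_v)$. Here $\mathsf{Vtx}$ and $o$ are fresh. With $b_V=n|V|+n_0$, we require the following for all $V$.

- **(G1)** Every model $\mathcal I$ of $\langle\mathcal T,\mathcal A_V\rangle$ has $\beta^{\mathcal I}\ge b_V$. If equality holds, then each $a_v$ has a coloured $R$-successor.
- **(G2)** For every $\gamma:V\to\{1,\dots,\kappa\}$, there is a model with $\beta^{\mathcal I}=b_V$ in which all coloured $R$-successors of each $a_v$ have colour $\gamma(v)$. In this model, $d'$ is the only coloured $R$-successor of $d$, and $R^{\mathcal I}(d,d')=1$.

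**Lemma 12.** *Let $\kappa\in\{2,3\}$.*

1. *If $\mathcal T$ is loose and not separated, then it has a $\kappa$-gadget with rooted $\beta$.*
2. *If $\mathcal T$ is finitary, separated and not shallow, then it has a $\kappa$-gadget.*

Gadgets encode graph colouring. Three colours give hardness. Two colours give non-rewritability, because bag algebra cannot tell one long even cycle from two odd cycles.

**Lemma 13.** *If $\mathcal T$ has a 3-gadget, then BagCert is coNP-hard for $\mathcal T$ and some fixed CQ, with numbers in unary. If $\mathcal T$ has a 2-gadget, then some CQ is not rewritable over $\mathcal T$. In both cases the CQ is rooted if $\beta$ is.*

The degenerate TBoxes need different arguments.

**Lemma 14.** *If $\mathcal T$ is not loose, then some rooted CQ is not rewritable over $\mathcal T$. If $\mathcal T$ is not finitary, then some CQ is not rewritable over $\mathcal T$.*

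Lemmas 12–14 give a non-rewritable rooted CQ for every TBox that is not separated. They also give a non-rewritable CQ for every separated TBox that is not shallow. Together with Proposition 9, this proves Theorem 7.

## 5 Complexity of Query Answering

For unary numbers and a finite threshold, Theorem 5 supplies a certificate of polynomial size. For binary numbers that certificate may be exponential, and for an infinite threshold the theorem gives no bound in terms of the input. We overcome both obstacles by describing a model through the numbers of its neighbourhoods of each kind. This requires a bound on degrees.

**Lemma 15.** *From $\mathcal T$ and $q$ one can compute a number $c^*$ with the following property. Whenever $\mathcal A$ uses only predicates of $\mathcal T$ and $q$, and $q^{\langle\mathcal T,\mathcal A\rangle}$ is finite, this value is attained in a countable model in which*

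- *each unnamed element has at most $c^*$ neighbours, and*
- *each fact mentioning an unnamed element has multiplicity at most $c^*$ or equal to $\infty$.*

**Theorem 16.** *BagCert is decidable for CQs and $\textit{DL-Lite}_{\mathcal R}$. For every fixed TBox and CQ it is in coNP, even with numbers in binary and $k=\infty$ allowed. Hence it is coNP-complete in data complexity under either encoding.*

**Corollary 17.** *Let $\mathcal T$ be loose. The following hold in data complexity, under either encoding.*

1. *If $\mathcal T$ is separated, then BagCert is in $\mathrm{TC}^0$ for every rooted CQ. Otherwise it is coNP-complete for some rooted CQ.*
2. *Let $\mathcal T$ also be finitary. If $\mathcal T$ is shallow, then BagCert is in $\mathrm{TC}^0$ for every CQ. Otherwise it is coNP-complete for some CQ.*

Theorem 7 does not assume looseness. The corollary does need it, unless $\mathrm P=\mathrm{NP}$.

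**Proposition 18.** *The TBox $\{R\sqsubseteq S,\ \exists S\sqsubseteq\exists R\}$ is finitary and not separated, yet every fixed CQ can be answered over it in polynomial time.*

We end with combined complexity. For rooted CQs, $\textit{DL-Lite}_{core}$ and unary numbers, BagCert is NP-complete [Nikolaou et al., 2017]. Admitting either arbitrary CQs or role inclusions moves it to the second level of the polynomial hierarchy.

**Theorem 19.** *For finite thresholds and arbitrary CQs, over either $\textit{DL-Lite}_{core}$ or $\textit{DL-Lite}_{\mathcal R}$, BagCert is*

1. *$\Pi^p_2$-complete if multiplicities and thresholds are written in unary;*
2. *coNExpTime-complete if they are written in binary.*

*The first statement also holds for rooted CQs over $\textit{DL-Lite}_{\mathcal R}$.*

## 6 Related work

The closest results are those of Nikolaou et al. [2017; 2019]. The journal article rewrites rooted CQs when roles with proper superroles do not occur in existential right-hand sides, and arbitrary CQs when there are no existential right-hand sides at all. These TBoxes are separated and shallow, respectively. Sufficiency in Theorem 7(1) is thus a modest extension, covering for instance symmetric generating roles, while Theorem 7(2) admits existential axioms with arbitrary CQs. The main new content of Theorem 7 is necessity. Our rewriting follows theirs, which builds on Kikot et al. [2012]. Cima et al. [2019] study functional roles and obtain $\mathrm{TC}^0$ bounds for rooted CQs.

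Counting queries over *set* interpretations are coNP-complete in data complexity [Kostylev and Reutter, 2015; Bienvenu et al., 2020], and Calvanese et al. [2020] study their rewritability. We take two ideas from Kostylev and Reutter: keeping the matched part of a model while unravelling the rest, and multiplying a budget query by a conflict query that has a dummy match. The upper bounds for set interpretations do not transfer directly. A bag inclusion compares degrees, so identifying the endpoints of two edges can create new obligations.

Classifying TBoxes while quantifying over all queries follows Lutz and Wolter [2017]. The locality of languages with aggregation is well known [Hella et al., 2001], and we prove the instance that we need. The proof of Theorem 16 combines distance-coloured neighbourhoods, in the style of Häggkvist and Hell [1993], with the counting of local types by integer programming, as in Pratt-Hartmann [2005].

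## 7 Conclusion and Future Work

We have determined the $\textit{DL-Lite}_{\mathcal R}$ TBoxes over which all rooted CQs, or all CQs, can be rewritten to bag algebra, and we have given tight complexity bounds for query answering. Two questions remain. One is the combined complexity for the threshold $\infty$, where we prove only decidability. The other is the exact data complexity of individual TBoxes outside the hypotheses of Corollary 17.

## References

- M. Ajtai, R. Fagin, L. Stockmeyer. The closure of monadic NP. *J. Comput. Syst. Sci.* 60(3), 2000.
- M. Bienvenu, Q. Manière, M. Thomazo. Answering counting queries over DL-Lite ontologies. *IJCAI*, 2020.
- D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. *J. Autom. Reasoning* 39(3), 2007.
- D. Calvanese, J. Corman, D. Lanti, S. Razniewski. Counting query answers over a DL-Lite knowledge base. *IJCAI*, 2020.
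- G. Cima, C. Nikolaou, E. V. Kostylev, M. Kaminski, B. Cuenca Grau, I. Horrocks. Bag semantics of DL-Lite with functionality axioms. *ISWC*, 2019.
- S. Grumbach, T. Milo. Towards tractable algebras for bags. *J. Comput. Syst. Sci.* 52(3), 1996.
- R. Häggkvist, P. Hell. Universality of A-mote graphs. *Europ. J. Combin.* 14, 1993.
- L. Hella, L. Libkin, J. Nurmonen, L. Wong. Logics with aggregate operators. *J. ACM* 48(4), 2001.
- S. Kikot, R. Kontchakov, M. Zakharyaschev. Conjunctive query answering with OWL 2 QL. *KR*, 2012.
- E. V. Kostylev, J. L. Reutter. Complexity of answering counting aggregate queries over DL-Lite. *J. Web Semantics* 33, 2015.
- C. Lutz, F. Wolter. The data complexity of description logic ontologies. *Log. Methods Comput. Sci.* 13(4), 2017.
- C. Nikolaou, E. V. Kostylev, G. Konstantinidis, M. Kaminski, B. Cuenca Grau, I. Horrocks. The bag semantics of ontology-based data access. *IJCAI*, 2017. arXiv:1705.07105.
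- C. Nikolaou, E. V. Kostylev, G. Konstantinidis, M. Kaminski, B. Cuenca Grau, I. Horrocks. Foundations of ontology-based data access under bag semantics. *Artif. Intell.* 274, 2019.
- C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28(4), 1981.
- C. H. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Inf. Control* 71(3), 1986.
- I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *J. Logic Lang. Inf.* 14(3), 2005.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

## A Appendix

We use four standard results.

- **(F1)** The non-negative integer solutions of a homogeneous system of integer linear inequalities are the sums of members of a finite, computable set of solutions [Schrijver, 1986].
- **(F2)** A feasible integer linear program has a solution of bit length polynomial in the size of the program [Papadimitriou, 1981].
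- **(F3)** It is $\Pi_2^p$-complete to decide whether every 3-colouring of the degree-one vertices of a graph extends to a proper 3-colouring of the graph [Ajtai et al., 2000].
- **(F4)** 3-colourability of a simple graph on $\{0,1\}^n$, given by a circuit for its adjacency relation, is NExpTime-complete [Papadimitriou and Yannakakis, 1986].

### Proof of Lemma 2

Fix a valuation $\mu$ in $\mathcal I$. It suffices to show that the matches $\lambda$ with $h\circ\lambda=\mu$ have total weight at most the weight of $\mu$.

Suppose that $h$ is globally bounded. A match is determined by the facts to which it sends the atoms. The total weight is therefore at most the product, over the atoms $\alpha$, of the total multiplicity of the preimages of $\mu(\alpha)$. This is at most the weight of $\mu$.

Suppose that $h$ is locally bounded and $q$ is rooted. Order the variables as $y_1,\dots,y_n$ so that $y_i$ occurs in an atom $R_i(t_i,y_i)$ with $t_i$ an individual or an earlier variable. These $n$ atoms are distinct. Bound the multiplicity of every other atom by that of its image under $\mu$. Then sum over $\lambda(y_n),\dots,\lambda(y_1)$, in this order. The sum over $\lambda(y_i)$ contributes a factor of at most $R_i^{\mathcal I}(\mu(t_i),\mu(y_i))$. ∎

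### Proof of Lemma 4

Role inclusions hold by construction, as do concept inclusions at non-root tree nodes. For an individual $a$, let
$$\mathrm{Inf}(a)=\{C\mid \exists R\preceq C\text{ for some }R\text{ with }\delta_R(a)>0\}.$$
A concept $C$ has value $\infty$ at $a$ if it lies in $\mathrm{Inf}(a)$, and value $\mathrm{dem}_C(a)$ otherwise. The set $\mathrm{Inf}(a)$ is upward closed and demand is monotone, so concept inclusions hold at $a$.

Let $\mathcal I$ be a model. It contains $\mathcal B^*$, and $\delta_R(a)>0$ implies $(\exists R)^{\mathcal I}(a)>0$. Hence the identity on individuals extends to a homomorphism $\widehat{\mathcal B}\to\mathcal I$. This also establishes the disjointness axioms. ∎

### Proof of Theorem 5

Let $\mathcal I$ be a model with $q^{\mathcal I}=m$. If $m=0$, then $\mathcal B=\mathcal A$ works by Lemma 4. So let $m>0$. For a set $X$ of facts of $\mathcal I$, write $\|X\|$ for their total multiplicity. Let $X_0$ be the set of facts used by matches. By (1), $\|X_0\|\le|q|m$.

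*Critical concepts.* Call $C$ *critical* if some connected component $p$ of $q$ without individuals has a match in $\mathcal U_C$. Put $\mathrm{tot}(C)=\sum_uC^{\mathcal I}(u)$. We claim that
$$\mathrm{tot}(C)\le\|X_0\|\quad\text{for every critical }C.\tag{2}$$

The image of the match has a topmost node, say of type $D$, so $p$ has a match in $\mathcal U_D$ that uses a fact at the root. The function $\mathrm{tot}$ is monotone along $\preceq$, and $\mathrm{tot}(\exists S)=\mathrm{tot}(\exists S^-)$. Following the path to the topmost node therefore gives $\mathrm{tot}(C)\le\mathrm{tot}(D)$.

Every fact-preserving map $\mathcal U_D\to\mathcal I$ yields a match of $p$, which extends to a match of $q$ because $m>0$. Consider any $u$ with $D^{\mathcal I}(u)>0$.

- If the fact used at the root is a concept fact for $A$, then $A(u)\in X_0$ and $D^{\mathcal I}(u)\le A^{\mathcal I}(u)$.
- If it is the $Q$-fact leading to the child $S$, then $Q(u,v)\in X_0$ for every $S$-successor $v$ of $u$. These facts have total multiplicity at least $(\exists S)^{\mathcal I}(u)\ge D^{\mathcal I}(u)$.

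Summing over $u$ proves (2).

*The extension.* Let $X_1$ consist of $X_0$ and all facts $S(u,v)$ of $\mathcal I$ such that $Q(u,v)\in X_0$ for some $Q\succeq S$. Then $\|X_1\|\le s\|X_0\|$.

Say that a fact $A(u)$ *contributes* to the pair $(A,u)$, and that a fact $R(u,v)$ contributes to $(\exists R,u)$. Call $(D,u)$ *exposed* if all facts of $\mathcal I$ contributing to it lie in $X_1$. Each fact contributes to at most two pairs, so the values $D^{\mathcal I}(u)$ of the exposed pairs sum to at most $2\|X_1\|$.

Let $X_2$ consist of $X_1$ and all facts contributing to a pair $(C,u)$ such that $C$ is critical, or $C\preceq D$ for some exposed $(D,u)$. By (2),
$$\|X_2\|\le\|X_1\|+s\|X_0\|+2s\|X_1\|\le4s^2|q|m.$$
Give fresh names to the unnamed elements in $X_2$. Let $\mathcal B$ be the pointwise maximum of $\mathcal A$ and $X_2$, the latter taken with its multiplicities in $\mathcal I$. Then $\mathcal I$ is a model of $\langle\mathcal T,\mathcal B\rangle$.

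*No match uses a tree.* Suppose that $\delta_R(u)>0$ in $\mathcal B$. Then $(\exists R)^{\mathcal I}(u)>(\exists R)^{\mathcal B^*}(u)$, so some fact $R(u,v)$ of $\mathcal I$ lies outside $X_2$. Hence $\exists R$ is not critical, and no pair $(D,u)$ with $D\succeq\exists R$ is exposed. It follows that $A(u)\notin X_0$ for every atomic $A\succeq\exists R$. It also follows that, for every $\exists S\succeq\exists R$, there is a fact $S(u,v_S)\notin X_1$.

Choose the homomorphism $\widehat{\mathcal B}\to\mathcal I$ so that, in each attached tree, the child $S$ of the root goes to the corresponding $v_S$. Every tree fact that mentions a root is then mapped outside $X_0$. So no match in $\widehat{\mathcal B}$ uses such a fact.

A component of $q$ that reaches a non-root tree node must therefore lie wholly below the root of that tree. It then contains no individual, which makes $\exists R$ critical, a contradiction. Thus matches use no tree facts, and
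$$q^{\widehat{\mathcal B}}\le q^{\mathcal B^*}\le q^{\mathcal I}=m.$$
Equality holds because $\widehat{\mathcal B}$ is a model of $\mathcal K$. ∎

### Proof of Proposition 9

*The canonical model is a model.* If $\delta_R(a)>0$, then a concept attaining the maximum in $\mathrm{dem}_{\exists R}(a)$ is a witness for $R$. Suppose that $S$ is generating, $\exists S^-\preceq\exists S'$ and $[S']\ne[S^-]$. Since $S^-$ is maximal, $S^-\not\preceq S'$, so $\exists S^-$ is a witness for $S'$. By induction, every tree edge carries a class of maximal roles. Hence role inclusions hold.

At an individual $a$, each concept $C$ has value $\mathrm{dem}_C(a)$. At a node entered by $[S]$, it has value $1$ if $C\succeq\exists S^-$ and $0$ otherwise. Hence concept inclusions hold. Disjointness follows from the homomorphism constructed next.

*Minimality.* Let $\mathcal I$ be a model. For each $a$ and $[R]$, the non-negative numbers $R^{\mathcal I}(a,v)-R^{\mathcal A^*}(a,v)$ sum over $v$ to at least $\delta_R(a)$. So we can map the new $[R]$-children of $a$ into $\mathcal I$ with at most $R^{\mathcal I}(a,v)-R^{\mathcal A^*}(a,v)$ of them sent to each $v$. Extend this map down the trees to a homomorphism $h$.

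It is locally bounded at individuals by construction, and at the other nodes because all concept values there are at most $1$. Lemma 2 now settles the rooted case.

If $\mathcal T$ is shallow, then each $\mathcal V_R$ is a single edge without concept facts. For each atomic role $P$, we can choose $S\in\{P,P^-\}$ such that $S^-$ is not generating. All $S$-facts of $\mathcal C(\mathcal K)$ then start at individuals, on which $h$ is injective. So local boundedness implies global boundedness, and Lemma 2 applies to all CQs.

*Rewriting.* Define
$$\rho_R(t,t')=\bigvee_{Q\preceq R}Q(t,t'),\qquad \zeta_A(t)=A(t),\qquad\zeta_{\exists R}(t)=\exists y.\,\rho_R(t,y),$$
$$\eta_C(t)=\bigvee_{D\preceq C}\zeta_D(t),\qquad\theta_R(t)=\eta_{\exists R}(t)\setminus\zeta_{\exists R}(t).$$
On $\mathcal A$, the queries $\rho_R$, $\eta_C$ and $\theta_R$ compute $R^{\mathcal A^*}$, $\mathrm{dem}_C$ and $\delta_R$.

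Remove equalities from $q$ by replacing each class of equal terms by a representative. We prefer an answer variable, and otherwise an individual. Equalities between a representative answer variable and the other answer variables or individuals of its class are conjoined again at the end. A class containing two individuals makes the query identically zero, which is expressible by a difference.

Partition the matches in $\mathcal C(\mathcal K)$ by the set $\mathbf z$ of existential variables sent to non-root tree nodes. For a given $\mathbf z$, replace the atoms $A(t)$ and $P(t,t')$ that avoid $\mathbf z$ by $\eta_A(t)$ and $\rho_P(t,t')$.

Next consider a connected component $\mathbf z'$ of the subgraph of the query induced by $\mathbf z$. Let $\phi$ be the conjunction of the atoms mentioning $\mathbf z'$, and let $\mathbf t$ be the other terms of $\phi$. A match sends $\mathbf z'$ into one attached tree and all of $\mathbf t$ to its root. Let $m_R$ be the number of maps from $\mathbf z'$ to non-root nodes of $\mathcal V_R$ that satisfy $\phi$ when $\mathbf t$ is sent to the root. This number is finite. Indeed, either $q$ is rooted, so that $\mathbf t\ne\emptyset$ and the depth of the image is bounded, or $\mathcal V_R$ is a single edge.

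Replace $\phi$ by the $\uplus$-sum of $m_R$ copies of $\theta_R(t)$ for each generating class $[R]$, where $t$ is chosen as follows.

- If $\mathbf t$ contains a variable, let $t$ be such a variable, and conjoin $t=t'$ for the other $t'\in\mathbf t$.
- If $\mathbf t$ consists of one individual, let $t$ be that individual.
- If $\mathbf t$ is empty, let $t$ be a fresh, existentially quantified variable.

If $\mathbf t$ consists of several individuals, or all $m_R$ are zero, then there are no matches for $\mathbf z$ and we discard it.

After the remaining existential variables are quantified, the resulting query computes the total weight of the matches belonging to $\mathbf z$. The $\uplus$-sum over all $\mathbf z$ is the required rewriting. ∎

### Proof of Lemma 12

The *seed* of a witness $C$ is the ABox $\{C(a)\}$ if $C$ is atomic, and $\{Q(a,c)\}$ with $c\ne a$ if $C=\exists Q$. It is satisfiable with $\mathcal T$, since $\mathcal U_C$ provides a model. References to $c$ below are to be ignored if $C$ is atomic.

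**Part 1.** Let $R$ be generating with witness $C$, and let $R\prec S$. Put $L=s+4$. Define $f(D)=L^{|\{D'\mid D'\preceq D\}|}$ for $D\succeq C$, and $f(D)=0$ otherwise. The function $f$ is monotone. By looseness, $P'\prec P$ implies $L\cdot f(\exists P')\le f(\exists P)$.

Define numbers $x_{[P]}$ from the bottom up by
$$x_{[P]}=f(\exists P)-\sum\nolimits_{[P']\prec[P]}x_{[P']}.$$
There are fewer than $L$ classes. By induction, $0\le x_{[P]}\le f(\exists P)$, and $x_{[P]}>0$ whenever $\exists P\succeq C$.

Take an element $a$ with $A(a)$ of multiplicity $f(A)$ for each atomic $A$. For each class $[P]$, give it $x_{[P]}$ distinct children. Join each of them to $a$ by the roles above $P$, with multiplicity $1$, and make it the root of a copy of $\mathcal U_{\exists P^-}$. Every concept $D$ has value $f(D)$ at $a$, so all inclusions hold. The structure maps to any model in which $C$ is non-empty, so it is a model $\mathcal M$ of $\mathcal T$.

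Let $Z$ be the set of $S$-successors of $a$, and let $n=|Z|=f(\exists S)$. Exactly $p=f(\exists R)$ of them are $R$-successors, and $n\ge4p\ge4$. If $C=\exists Q$, let $c$ be a child created for $[Q]$. It is not an $R$-successor, because $Q\not\preceq R$.

Let $G$ consist of the seed and the assertions $S(a,b)$ for $b\in Z$, all with multiplicity $1$. Colour $Z\setminus\{c\}$ so that each colour occurs at least $p$ times. Let $G_0=\{R(d,d')\}$ and $n_0=0$, choose the remaining colours arbitrarily, and put
$$\beta=\mathsf{Vtx}(o,x)\wedge S(x,y).$$

In every model, each $a_v$ contributes at least $n$ to $\beta$. In the case of equality, all its $S$-successors lie in its copy of $Z$. The seed forces an $R$-successor, which is also an $S$-successor. This proves (G1).

By permuting the names in $Z\setminus\{c\}$, we can give all $R$-successors of $a$ in $\mathcal M$ any prescribed colour. The disjoint union of such models and $\widehat{G_0}$, with the $\mathsf{Vtx}$-facts added, proves (G2).

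**Part 2.** Call a fact $R(a,b)$ *removable* if no role $P\prec R$ holds on $(a,b)$.

*Claim.* If $R$ is generating with witness $C$, then $\mathcal T$ has a finite model without loops, with all concept values at most $1$, that contains a removable fact $R(a,b)$ such that $C$ holds at $a$.

Start with a model of the seed of finite total multiplicity. Lower every non-maximal role to its value in the saturation of the seed. Role inclusions survive, since subroles of non-maximal roles are non-maximal. Concept inclusions survive as well: a non-maximal $P$ is not generating, so every satisfiable concept below $\exists P$ is $\exists P'$ with $P'\preceq P$. In the resulting model $\mathcal M_0$, non-maximal roles occur only between $a$ and $c$, with multiplicity $1$. Those leaving $a$ lie above $Q$, so none of them lies below $R$.

For each element $u$ and class $[P]$, number the triples $(u,v,i)$ with $1\le i\le P^{\mathcal M_0}(u,v)$ consecutively from $1$. Give the number $1$ to $(a,c,1)$ and to $(c,a,1)$ whenever they occur. Define $\mathcal M_1$ on pairs $(u,j)$, with all multiplicities $1$, as follows.

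- $A$ holds at $(u,j)$ if $j\le A^{\mathcal M_0}(u)$.
- $P$ holds from $(u,j)$ to $(v,j')$ if, for some $i$, the triple $(u,v,i)$ has number $j$ for $[P]$ and $(v,u,i)$ has number $j'$ for $[P^-]$.

We keep only the finitely many pairs that occur in facts. A concept $D$ has value $1$ at $(u,j)$ if $j\le D^{\mathcal M_0}(u)$, and $0$ otherwise. So concept inclusions hold. Equivalent roles have the same extension. The other role inclusions concern only the edge between $(a,1)$ and $(c,1)$, where they hold by the choice of numbering. Projection to $\mathcal M_0$ gives disjointness.

Finally, take two copies of each element of $\mathcal M_1$ and let every role fact run between opposite copies. This preserves all concept values and axioms, and removes loops. Either copy of $(a,1)$, with its outgoing $R$-fact, proves the claim.

Let $R$ be maximal. Removable facts $R(a,b)$ and $R(a',b')$ in two disjoint such models can be *switched*: delete the roles in $[R]$ from these pairs, and put them on $(a,b')$ and $(a',b)$. Concept values do not change. Role inclusions hold by removability and maximality. Role disjointness holds because the new pairs carry only $[R]$. So the result is a model, and the new facts are removable.

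Now choose a generating role $R$ that violates shallowness, and take a model $\mathcal M$ and a fact $R(a,b)$ from the claim. There are two cases.

- (a) Some $D\succeq\exists R^-$ is not of the form $\exists S$ with $S\in[R^-]$. Fix such a $D$.
- (b) Otherwise $R^-$ is generating, with a witness $C'$. Apply the claim to $R^-$ and switch the two facts. We may thus assume that $C'$ holds at $b$ in $\mathcal M$. Put $D=\exists R^-$.

Let $M^-$ be the ABox of all facts of $\mathcal M$ except the facts $P(a,b)$ with $P\in[R]$. This deletion lowers only the values of $\exists P$ at $a$ and of $\exists P^-$ at $b$, for $P\in[R]$. The witness $C$ survives at $a$ and forces the former values back to at least $1$ in every model. In case (b), $C'$ does the same for the latter. In case (a), the value of $D$ at $b$ is not lowered. Hence, in every model of $\langle\mathcal T,M^-\rangle$, the individual $a$ has an $R$-successor, and $D$ is pointwise at least $D^{\mathcal M}$.

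Let $G$ consist of $\kappa$ disjoint copies of $M^-$, and write $a^i,b^i$ for the copies of $a,b$. Distinguish $a^1$ and give $b^i$ colour $i$. Let $G_0$ be a complete copy of $\mathcal M$, with $(d,d')$ the copy of $(a,b)$. Choose the other colours arbitrarily. Let $\beta$ be $D(x)$ if $D$ is atomic, and $S(x,y)$ if $D=\exists S$. Put $n_0=\sum_uD^{\mathcal M}(u)\ge1$ and $n=\kappa n_0$.

Every model has $\beta^{\mathcal I}\ge b_V$. In the case of equality, $D$ holds only at coloured individuals. As $\exists R^-\preceq D$, this gives (G1). For (G2), restore the deleted facts in all copies. Then, in each $G_v$ with $\gamma(v)\neq1$, switch $R(a^1,b^1)$ with $R(a^{\gamma(v)},b^{\gamma(v)})$. ∎

### Proof of Lemma 13

Given a $\kappa$-gadget and a graph $H$ with vertex set $V$, let $\mathcal A_H$ extend $\mathcal A_V$ with the following assertions over fresh roles, where the colours are fresh individuals:

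- $\mathsf{Src}(o,d)$, and $\mathsf{Src}(o,a_v)$ for $v\in V$;
- $\mathsf{Edge}(d,d)$, and $\mathsf{Edge}(a_v,a_{v'})$ for each edge $(v,v')$;
- $\mathsf{Col}(g,i)$ for each individual $g$ of colour $i$.

Let $q=\beta\wedge\chi$, where $\chi$ shares no variables with $\beta$ and is
$$\mathsf{Src}(o,x)\wedge\mathsf{Edge}(x,x')\wedge R(x,y)\wedge R(x',y')\wedge\mathsf{Col}(y,z)\wedge\mathsf{Col}(y',z).$$
In every model, $q^{\mathcal I}=\beta^{\mathcal I}\chi^{\mathcal I}$, and the match with $x=x'=d$ gives $\chi^{\mathcal I}\ge1$.

If $H$ has a proper $\kappa$-colouring, take the model from (G2) and interpret the fresh roles as in $\mathcal A_H$. Then $q^{\mathcal I}=b_V$. If $H$ has none, then by (G1) every model has $\beta^{\mathcal I}>b_V$ or $\chi^{\mathcal I}\ge2$. Thus
$$q^{\langle\mathcal T,\mathcal A_H\rangle}\ge b_V+1\iff H\text{ is not }\kappa\text{-colourable}.\tag{3}$$
For $\kappa=3$, this proves coNP-hardness.

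For non-rewritability, let $H_\ell$ be a directed cycle of length $2\ell$. Let $H'_\ell$ consist of two directed cycles of length $\ell$ on the same vertex set. Distinguish a vertex $v_0$.

Call a construction of ABoxes from these graphs *uniform* if it has two properties. First, its individuals are finitely many fixed ones and the pairs $(v,g)$, with $v$ a vertex and $g$ from a fixed finite set. Second, the multiplicity of an assertion depends on the vertices occurring in it only through the equalities and edges among them and $v_0$.

*Locality claim.* For a uniform construction and all large $\ell$, a given Boolean $\mathrm{BALG}^1_\varepsilon$-query has the same value on the ABoxes for $H_\ell$ and $H'_\ell$. Here the pairs are named by individuals that do not occur in the query.

Write $u+j$ for the vertex $j$ steps after $u$. For tuples $\mathbf u$ in $H_\ell$ and $\mathbf u'$ in $H'_\ell$, let $\mathbf u\sim_r\mathbf u'$ mean that
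$$u_{i'}=u_i+j\iff u'_{i'}=u'_i+j\qquad\text{for all }i,i'\text{ and }|j|\le2^r.$$
If $\mathbf u\sim_{r+1}\mathbf u'$, then $u_i+j\mapsto u'_i+j$, for $|j|\le2^r$, is a well-defined injection. Extend it to a permutation $\pi$ of the vertices. If $\ell>2^r$, then $\mathbf uv\sim_r\mathbf u'\pi(v)$ for all $v$. Let $\pi$ act on pairs by $(v,g)\mapsto(\pi(v),g)$ and fix all other individuals.

Consider two assignments of individuals that differ only in their vertex components, and suppose that these components, preceded by $v_0$, are $\sim_r$-related. By induction, every subquery of quantifier depth at most $r$ has equal values under the two assignments. For atoms and equalities this is uniformity. The binary operations act pointwise. The two sums for an existential quantifier agree term by term via $\pi$. Since $(v_0)\sim_r(v_0)$ for $\ell>2^r$, the claim follows.

The construction of $\mathcal A_H$ is uniform. For odd $\ell$, the graph $H_\ell$ is 2-colourable and $H'_\ell$ is not. By (3) with $\kappa=2$, the query $q$ has no rewriting. ∎

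### Proof of Lemma 14

Suppose that $R\prec S$ are satisfiable and $\exists S\preceq\exists R$. If $\exists S$ is infinite at $a$ in all models of the satisfiable ontology $\langle\mathcal T,\{S(a,b)\}\rangle$, then the rooted CQ $S(a,y)$ has an infinite certain multiplicity. It is therefore not rewritable.

Otherwise, consider the models in which this value is finite. In each of them, $R^{\mathcal I}(a,\cdot)\le S^{\mathcal I}(a,\cdot)$ pointwise, while the sums satisfy the opposite inequality. So the two functions coincide, and $R^{\mathcal I}(a,b)\ge1$. Let $t\ge1$ be the least value of $R^{\mathcal I}(a,b)\cdot(\exists S)^{\mathcal I}(a)$ over these models.

For $H_\ell$ and $H'_\ell$, form the ABox consisting of $R(a_{v_0},b_{v_0})$ and, for all vertices $v$,
$$\mathsf{Vtx}(o,a_v),\quad S(a_v,b_v),\quad\mathsf{Own}(a_v,b_v),\quad\mathsf{Edge}(a_v,a_{v+1}).$$
All roles other than $R$ and $S$ are fresh. This construction is uniform. Consider the rooted CQ
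$$q=\mathsf{Vtx}(o,x)\wedge\mathsf{Own}(x,y)\wedge R(x,y)\wedge\mathsf{Edge}(x,x')\wedge S(x',z).$$
In a model $\mathcal I$, let $r_v=R^{\mathcal I}(a_v,b_v)$ and $s_v=(\exists S)^{\mathcal I}(a_v)$. Then $q^{\mathcal I}\ge\sum_vr_vs_{v+1}$.

If $q^{\mathcal I}$ is finite, then $r_v\ge1$ implies $s_{v+1}<\infty$, which implies $r_{v+1}\ge1$. On $H_\ell$, this propagates from $v_0$ to every vertex. So all $s_v$ are finite and $r_vs_v\ge t$. The inequality of arithmetic and geometric means gives $q^{\mathcal I}\ge2\ell t$.

On $H'_\ell$, use copies of a model attaining $t$ along the cycle through $v_0$. Along the other cycle, use copies of the completion of $\{S(a,b)\}$, in which $R(a,b)$ has multiplicity $0$ because $S\not\preceq R$. This gives a model with $q^{\mathcal I}=\ell t$. The certain multiplicities differ, so the locality claim rules out a rewriting.

For the second statement, let $\langle\mathcal T,\mathcal A\rangle$ be satisfiable with no model of finite total multiplicity. Let $\Sigma$ be the set of predicates that are non-empty in $\widehat{\mathcal A}$. Let $q$ have one atom for each member of $\Sigma$, with all variables distinct. Its value is the product of the total multiplicities of these predicates. By Lemma 4, all factors are positive in every model.

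Emptying the predicates outside $\Sigma$ turns any model into a model. Indeed, if the left predicate of an inclusion is in $\Sigma$, then so is the right one. A finite value of $q$ would therefore yield a model of finite total multiplicity. Hence the certain multiplicity is $\infty$, and $q$ is not rewritable. ∎

### Proof of Lemma 15

Take $\widehat{\mathcal B}$ from Theorem 5. Only the individuals of $\mathcal A$ and $q$ now count as named. Non-root tree nodes already have bounded degree, so it remains to split the unnamed elements of $\mathcal B^*$.

Decompose the role facts of $\mathcal B^*$ into *links*. For each unordered pair $\{u,v\}$ and each $i\ge1$, the $i$-th link carries one occurrence of every role fact between $u$ and $v$ that has multiplicity at least $i$. Empty links are omitted. Each link satisfies the role inclusions by itself.

The *items* at $u$ are its link ends and the single occurrences of its concept facts in $\mathcal B^*$. A loop counts as one item. Each item contributes $0$ or $1$ to each concept at $u$, so there are at most $2^s$ kinds of items.

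Let $\mathrm{Inf}(u)$ be as in the proof of Lemma 4. The numbers of items of each kind satisfy the homogeneous system
$$\#\{\text{items contributing to }C\}\le\#\{\text{items contributing to }D\}$$
for all $C\preceq D$ with $D\notin\mathrm{Inf}(u)$. Only finitely many such systems arise from $\mathcal T$ and $q$. By (F1), there is a computable $c_0$ such that the items at $u$ can be partitioned into groups of size at most $c_0$, each satisfying the system.

Replace every unnamed $u$ by one element per group. This element receives the items of its group and its own copies of the trees attached at $u$. The multiplicity of a fact is the number of occurrences assigned to it, or $\infty$ if it is a tree fact.

Role inclusions hold link by link. Concept inclusions hold at the new elements by the system and the definition of $\mathrm{Inf}(u)$. Concept values at named elements are unchanged. The map back to $\widehat{\mathcal B}$ is a globally bounded homomorphism. So the result is a model, and by Lemma 2 the value of $q$ has not increased. We may take $c^*=c_0+s^2+1$. ∎

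### Proof of Theorem 16

Fix $\mathcal T$ and $q$, and discard assertions over other predicates. Let $N$ be the set of named elements, and let $r$ be the number of variables of $q$ plus $2$. We give an NP procedure for $q^{\mathcal K}<k$.

*Views.* Regard the unnamed elements of a model $\mathcal J$ as in Lemma 15 as a labelled graph. An edge is labelled by the multiplicities of the role facts between its endpoints. A vertex is labelled by the multiplicities of its concept facts, its loops, and its role facts to and from $N$. At most $c^*$ members of $N$ occur in a label, so there are polynomially many possible labels.

The degree is bounded. We can thus greedily assign *tags* from a set of constant size so that distinct vertices at distance at most $2r$ have distinct tags. The *view of* a vertex is the labelled subgraph induced by its ball of radius $r$, with vertices renamed by their tags and the centre marked.

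In general, a *view* is a labelled graph on a set of tags, with a marked centre and labels obeying the bounds above. We require the concept axioms of $\mathcal T$ to hold at the centre, and the role axioms to hold on all pairs involving the centre. There are polynomially many views.

Write $\tau[j,i]$ for the labelled subgraph of $\tau$ induced by the ball of radius $i$ around the tag $j$. Views $\tau$ and $\sigma$ with centres $j\neq j'$ are *compatible* if $j$ and $j'$ are adjacent in both, and
$$\tau[j,r-1]=\sigma[j,r-1],\qquad\tau[j',r-1]=\sigma[j',r-1].$$
Adjacent vertices of $\mathcal J$ have compatible views.

*Constraints.* We use the following unknowns over $\mathbb N^\infty$: $n_\tau$ for each view, $e_{\tau\sigma}=e_{\sigma\tau}$ for each compatible pair, and $m_f$ for each possible fact $f$ over $N$. The constraints are as follows.

1. For each $\tau$ and each neighbour $j'$ of its centre, $n_\tau=\sum_\sigma e_{\tau\sigma}$. The sum ranges over the views compatible with $\tau$ that have centre $j'$.
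2. $m_f\ge\mathcal A(f)$ for all $f$, and the role axioms hold on pairs from $N$.
3. The concept axioms hold at each $a\in N$. Here $A$ has value $m_{A(a)}$, and $\exists R$ has value $\sum_{b\in N}m_{R(a,b)}+\sum_\tau R^\tau(a)\,n_\tau$, where $R^\tau(a)$ is the multiplicity of $R$ from $a$ to the centre of $\tau$.

Let $\mathbf y$ be the variables of $q$. Define the polynomial
$$F=\sum_{\mathbf z\subseteq\mathbf y}\ \sum_{\mu:\mathbf y\setminus\mathbf z\to N}\ \prod_{\alpha\text{ avoiding }\mathbf z}m_{\mu(\alpha)}\ \prod_{\mathbf z'}\ \sum_\tau w(\mathbf z',\mu,\tau)\,n_\tau .$$
Here $\alpha$ ranges over atoms, and $\mathbf z'$ over the connected components of the subgraph induced by $\mathbf z$. Fix one variable in each $\mathbf z'$. The coefficient $w(\mathbf z',\mu,\tau)\in\mathbb N^\infty$ is the total weight of the maps $\mathbf z'\to\tau$ that send this variable to the centre. The weight is taken over the atoms mentioning $\mathbf z'$, and is read from the labels using $\mu$. Both $F$ and the constraints can be computed in polynomial time.

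Counting the vertices and edges of $\mathcal J$ by their views gives a solution with $F=q^{\mathcal J}$. This is because each match of a component $\mathbf z'$ stays within the ball around the image of its fixed variable.

*From solutions to models.* Conversely, we show that every solution yields a model $\mathcal J'$ with $q^{\mathcal J'}\le F$. Interpret the facts over $N$ by the $m_f$. Create $n_\tau$ elements assigned to each view $\tau$, countably many if $n_\tau=\infty$. Each gets the tag and label of the centre of $\tau$.

For each neighbouring tag, constraint 1 lets us partition these elements into blocks of sizes $e_{\tau\sigma}$. Join corresponding blocks by a bijection, using the edge label on which $\tau$ and $\sigma$ agree. Each element now has exactly one unnamed neighbour for each tag adjacent to the centre of its view. By the definition of views and constraints 2 and 3, $\mathcal J'$ is a model.

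Suppose that a walk of length $i\le r$ through unnamed elements leads from an element assigned to $\tau$ to an element with tag $j$ assigned to $\sigma$. We claim that
$$\tau[j,r-i]=\sigma[j,r-i].\tag{4}$$
This is trivial for $i=0$. Suppose that it holds for some $i<r$, and that the next element has tag $j'$ and is assigned to $\sigma'$. Then (4) gives $\tau[j',r-i-1]=\sigma[j',r-i-1]$, which equals $\sigma'[j',r-i-1]$ by compatibility. This proves the claim.

Now consider the matches of a component $\mathbf z'$ into unnamed elements of $\mathcal J'$ that send its fixed variable to a given element assigned to $\tau$. By (4), replacing elements by their tags turns each of them into a map to $\tau$ of the same weight. This replacement is injective, because $\mathbf z'$ is connected and an element and its neighbours have pairwise distinct tags. So these matches have total weight at most $w(\mathbf z',\mu,\tau)$, and $q^{\mathcal J'}\le F$.

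Consequently, $q^{\mathcal K}<k$ if and only if some solution has $F<k$.

*Small solutions.* Take such a solution, and record which unknowns are zero, finite and positive, or infinite. This pattern determines the truth of the disjointness constraints and of all constraints with an infinite side. It also determines whether $F$ is finite. If $k$ is finite, we additionally fix the values of the unknowns that occur in a non-zero monomial of the expansion of $F$. These values are below $k$, and together with the pattern they determine $F$.

What remains is a feasible integer linear program of polynomial size in the finite positive unknowns. By (F2), it has a solution of polynomial bit length. Guessing and checking this solution gives the NP procedure.

All constants used above are computable from $\mathcal T$ and $q$, which proves decidability. Hardness is due to Nikolaou et al. [2017]. It also follows from Lemmas 12 and 13 applied to $\mathcal T_2$. ∎

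### Proof of Corollary 17

A fixed rewriting is evaluated by a constant number of layers of iterated addition, multiplication, comparison and subtraction, on polynomially many numbers. These operations are in $\mathrm{TC}^0$, even in binary. Unsatisfiability, in which case every threshold is met, can be tested in $\mathrm{AC}^0$. So Proposition 9 gives the tractable cases. The other cases follow from Lemmas 12 and 13 and Theorem 16. ∎

### Proof of Proposition 18

The TBox has no disjointness axioms, and the role $R\prec S$ is generating with witness $\exists S$. It is thus finitary and not separated.

Call an individual a *source* if it has an $S$-successor in $\mathcal A^*$. For a set $Y$ of sources, define a model $\mathcal M_Y$ from $\mathcal A^*$ as follows. Each $a\in Y$ gets a fresh successor, joined to it by $R$ and $S$ with multiplicity $\infty$. For every other source $a$, each $R(a,b)$ is raised to the multiplicity of $S(a,b)$.

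Start with all sources in $Y$. While some match in $\mathcal M_Y$ uses the fresh successor of some $a\in Y$, delete $a$ from $Y$. For a fixed query, this takes polynomial time.

Let $\mathcal I$ be a model with $q^{\mathcal I}<\infty$. We show by induction that $(\exists S)^{\mathcal I}(a)$ is finite for every deleted $a$. If this holds for the sources deleted so far, then $R$ and $S$ coincide in $\mathcal I$ on the pairs leaving them. So $\mathcal I$ contains the named part of $\mathcal M_Y$. Moreover, $\mathcal M_Y$ maps to $\mathcal I$ with each fresh successor sent to an arbitrary $R$-successor of its source.

If $a$ is deleted next, it follows that $R(a,v)$ or $S(a,v)$ is used by a match in $\mathcal I$ for every $R$-successor $v$ of $a$. By (1),
$$(\exists S)^{\mathcal I}(a)\le(\exists R)^{\mathcal I}(a)\le|q|\,q^{\mathcal I}<\infty.$$

On termination, all matches lie in the named part of $\mathcal M_Y$. So $q^{\mathcal M_Y}\le q^{\mathcal I}$ for every model $\mathcal I$, and $q^{\mathcal K}=q^{\mathcal M_Y}$. ∎

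### Proof of Theorem 19

*Upper bounds.* By Lemma 4 and Theorem 5, $q^{\mathcal K}<k$ if and only if some $\mathcal B\supseteq\mathcal A$ with $\|\mathcal B\|\le\|\mathcal A\|+4s^2|q|k$ is satisfiable with $\mathcal T$ and has $q^{\widehat{\mathcal B}}<k$.

Cutting the trees of $\widehat{\mathcal B}$ at depth $s+|q|$ does not change the value of $q$. To see this, note that a match using a tree fact has infinite weight, so it suffices to retain one such match. A component whose image contains an individual stays within depth $|q|$. Any other component has a topmost node, which can be replaced by a shortest word of the same tree with the same last letter. That word has length at most $s$.

For unary numbers, $\mathcal B$ has polynomial size. The condition $q^{\widehat{\mathcal B}}\ge k$ is in NP: guess at most $k$ distinct matches into words of the stated length, and add their weights. So BagCert is in $\Pi_2^p$.

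For binary numbers, $\mathcal B$ and the truncated completion have exponential size, and all valuations can be enumerated in exponential time. So BagCert is in coNExpTime.

*Lower bound in unary.* We reduce from (F3), using any 3-gadget. Let $H$ be the input graph and $V$ its set of degree-one vertices. Adding a disjoint path on three vertices ensures that $V\ne\emptyset$. Extend $\mathcal A_V$ with the following assertions, using fresh roles and fresh individuals $t_0,t_1,*,1,2,3$:

- $\mathsf{Sw}(o,t_0)$, $\mathsf{Pal}(t_0,*)$, $\mathsf{Neq}(*,*)$, $\mathsf{Col}(d',*)$, and $L_v(t_0,d)$ for $v\in V$;
- $\mathsf{Sw}(o,t_1)$, $\mathsf{Pal}(t_1,i)$ for each colour $i$, $\mathsf{Neq}(i,j)$ for colours $i\ne j$, and $L_v(t_1,a_v)$ for $v\in V$;
- $\mathsf{Col}(g,i)$ for each individual $g$ of colour $i$.

Let $q=\beta\wedge\chi$, where $\chi$ uses new variables and is
$$\mathsf{Sw}(o,t)\wedge\bigwedge_{u\in H}\mathsf{Pal}(t,z_u)\wedge\bigwedge_{uu'\text{ edge}}\mathsf{Neq}(z_u,z_{u'})\wedge\bigwedge_{v\in V}\big(L_v(t,x_v)\wedge R(x_v,y_v)\wedge\mathsf{Col}(y_v,z_v)\big).$$

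Every model has a match of $\chi$ with $t=t_0$. If every colouring of $V$ extends, then by (G1) each model with $\beta^{\mathcal I}=b_V$ also has a match with $t=t_1$. Hence $q^{\mathcal K}>b_V$. If some colouring does not extend, then its model from (G2) has $\chi^{\mathcal I}=1$, so $q^{\mathcal K}=b_V$.

The threshold $b_V+1$ is polynomial. Lemma 12 applied to $\mathcal T_2$ gives hardness for $\textit{DL-Lite}_{core}$. Applied to $\mathcal T_3$, it gives hardness for rooted CQs over $\textit{DL-Lite}_{\mathcal R}$.

*Lower bound in binary.* We reduce from (F4). A *record* is a string of $n+2$ bits encoding a vertex and one of three colours, where one colour has two codes. Two records *clash* if their vertices are equal, or if their vertices are adjacent and their colours are equal. Put $E=2^n$. The graph is 3-colourable if and only if there is a list of $E$ records in which no two distinct positions clash. Construct a NAND circuit that tests for a clash.

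The TBox consists of $A\sqsubseteq\exists P$ and, for $1\le i\le n+2$,
$$\exists P^-\sqsubseteq\exists B_i,\qquad\exists B_i^-\sqsubseteq\mathsf{Bit}.$$
Put $m=2E+2$ and $W=mE+1$. The ABox contains

- $A(o)$ with multiplicity $E$;
- $\mathsf{Bit}(0)$ and $\mathsf{Bit}(1)$, each with multiplicity $E+1$;
- $\mathsf{Wt}(o')$ with multiplicity $W$;
- $\mathsf{Wt}(o)$, $P(o',e)$ and all $B_i(e,0)$, each once;
- the truth table of NAND, with one individual per row, linked once to its input and output bits by roles $\mathsf{In}_1$, $\mathsf{In}_2$ and $\mathsf{Out}$.

Let $q=\mathsf{Bit}(w)\wedge\chi$, where
$$\chi=\mathsf{Wt}(t)\wedge P(t,x)\wedge P(t,x')\wedge\bigwedge_i\big(B_i(x,y_i)\wedge B_i(x',y'_i)\big)\wedge\psi.$$
The conjunction $\psi$ describes the circuit on the inputs $\mathbf y,\mathbf y'$. It has a row variable and three atoms for each gate, and a variable for each internal wire. The output wire is the individual $1$.

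In every model, $\mathsf{Bit}(w)$ has value at least $m$. Since a record clashes with itself, the matches of $\chi$ with $t=o'$ have weight at least $W$.

Given a list without clashes, give $o$ one $P$-successor for each record, linked by the $B_i$ to its bits. This is a model with $q^{\mathcal I}=m(W+E)$.

Conversely, suppose that a model has $q^{\mathcal I}\le m(W+E)$. As $m(W+E)<(m+1)W$, the query $\mathsf{Bit}(w)$ has value exactly $m$. So all $B_i$-successors lie in $\{0,1\}$, and the matches of $\chi$ with $t=o$ have total weight at most $E$.

For each $P$-successor $x$ of $o$, choose a record by picking one $B_i$-successor for each $i$. Form a list of $E$ of these records, using each $x$ at most $P^{\mathcal I}(o,x)$ times. The number of ordered pairs of clashing positions is at most the weight of the matches with $t=o$, and hence at most $E$. The $E$ diagonal pairs already clash, so no other pair does.

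Thus $q^{\mathcal K}\ge m(W+E)+1$ if and only if the graph is not 3-colourable. The TBox is in $\textit{DL-Lite}_{core}$, and all numbers have polynomial bit length. ∎
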